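# A Phase Transition in the Delay of Maximal Scheduling with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal scheduling with a static priority vector $p$ stabilizes a polytope $\Lambda_p$ of arrival rates in any single-hop wireless network. We determine how much of this region carries a delay guarantee when the arrivals are independent Bernoulli variables whose rates may vary over time inside $\theta\Lambda_p$. If $\theta<1/2$, the delay of every packet obeys an exponential tail bound that depends only on $\theta$, for all interference graphs and all priorities. For every $\theta>1/2$, there are bounded-degree networks, priorities and periodic rates with average delay exponential in the number of links. Exponential delay also occurs with constant rates, at a fixed load very close to one and for infinitely many network sizes. Finally, when neighbors may share a priority level, the worst-case number of levels needed to cover a fraction $\theta$ of $\bigcup_p\Lambda_p$ changes from logarithmic to linear at the same threshold $1/2$.

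## I. Introduction

A wireless scheduler should offer high throughput, small delay and low complexity. Max-weight scheduling [2] is throughput optimal, but it solves an NP-hard problem in every slot. Under standard complexity assumptions, no efficient scheduler combines high throughput with polynomial delay on all interference graphs [3]. One therefore looks for simple schedulers that give up some throughput and keep the delay small.

Maximal scheduling is the standard example. It guarantees a fraction $1/\Delta_{\sf wc}$ of the optimal region, where $\Delta_{\sf wc}$ is the interference degree [4]. Neely [5] showed that, for independent arrivals inside its guaranteed region, the network-average delay does not grow with the network size. However, $\Delta_{\sf wc}$ is unbounded even on trees.

Li and Negi [1] raised the throughput guarantee by serving the links in a fixed priority order $p$. They proved rate stability on a polytope $\Lambda_p$ and gave an algorithm for choosing $p$. The resulting efficiency is at least $1/\Delta_{\sf sp}$, where the prioritized interference degree $\Delta_{\sf sp}$ can be far smaller than $\Delta_{\sf wc}$. Part of their motivation was the exponential delay of low-complexity optimal schedulers. Rate stability, however, does not say whether static priorities avoid exponential delay themselves. They also left open the trade-off between throughput and the number of priority levels.

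Existing delay results do not settle the first question. The overflow exponents in [6] are derived for a given network. The low-delay region for CSMA in [7] is controlled by the maximum degree of the interference graph. The protocols in [8] are controlled by $\Delta_{\sf sp}$, known there as the inductive independence number, but lose a further factor logarithmic in the number of links.

This paper shows that both the delay and the overhead have a sharp threshold at half load. For independent Bernoulli arrivals on $N$ links, we prove the following.

1. If the rates stay in $\theta\Lambda_p$ with $\theta<1/2$, every packet has a delay bound independent of the network (Theorem 1). A scheduler that uses neither queue lengths nor rates thus has bounded mean delay at every efficiency below $1/(2\Delta_{\sf sp})$.
2. For time-varying rates, the constant $1/2$ is best possible. Above it, the average delay can be $2^{\Omega(N)}$ (Theorem 2).
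3. For constant rates, there is a fixed $\theta_0<1$ at which the steady-state delay is $2^{\Omega(N)}$ for infinitely many $N$ (Theorem 3). In these networks the condition $\lambda\in\Lambda_p$ forces nearly the whole priority order. We do not determine the critical load for constant rates.
4. With shared levels allowed, covering $\theta\bigcup_p\Lambda_p$ takes $(1+o(1))\ln N/\ln\frac{1-\theta}{\theta}$ levels in the worst case if $\theta<1/2$, and $\Theta(N)$ levels if $1/2<\theta\le1$ (Theorem 4).

Several ingredients have precedents. Bounding the delay of a packet through the delays of the packets that block it is familiar for deterministic traffic, both for maximal matchings [9] and in network calculus [10]. We combine this with a delay-sequence count of the kind used in packet routing [11]. Adversarial constructions that enlarge a burst from stage to stage are known for multi-hop wired networks [12], [13]. In our networks every packet makes one hop, the arrivals are independent, and bursts spread only through interference. The upper bound in Theorem 4 is a weighted form of the peeling argument of Barenboim and Elkin [14].

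Section II gives the model. Section III establishes the delay threshold, Section IV treats constant rates, and Section V treats the number of levels. Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Network Model

The network has a set $\mathcal V$ of $N$ single-hop links and an interference graph on $\mathcal V$. The neighbors of link $i$ form the set $\mathcal N_i$. In each slot $t=1,2,\dots$, an independent set of links transmits one packet each.

At the start of slot $t$, link $i$ receives $\xi_i(t)\in\{0,1\}$ packets. Its rate is $\lambda_i(t)=\mathbb E\,\xi_i(t)$. The traffic is *independent* if all the variables $\xi_i(t)$ are independent. Each link serves its packets in order of arrival, and $Q_i(t)$ is its queue length at the end of slot $t$. The network starts empty unless stated otherwise. Link $i$ is *backlogged* in slot $t$ if $Q_i(t-1)+\xi_i(t)>0$.

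For $\mathcal U\subseteq\mathcal V$, write
$$\lambda(\mathcal U)=\sum_{i\in\mathcal U}\lambda_i,\qquad Q(\mathcal U,t)=\sum_{i\in\mathcal U}Q_i(t),\qquad A(\mathcal U,s,t)=\sum_{i\in\mathcal U}\sum_{s<t'\le t}\xi_i(t').$$

### B. Maximal Scheduling with Static Priorities

A priority vector assigns a level $p_i$ to each link. Link $i$ is *above* link $j$ if $p_i<p_j$. The scheduler visits the levels in increasing order, and the links of one level in any order. It selects a backlogged link whenever no neighbor has been selected.

We call $p$ *strict* if neighbors have different levels, as in [1]. Define
$$\mathcal S_i=\{j\in\mathcal N_i:p_j\le p_i\},\qquad \mathcal C_i=\mathcal S_i\cup\{i\}.$$
For strict $p$, a slot is *offered* to $i$ if no link of $\mathcal S_i$ transmits in it.

**Lemma 1** ([1]). *If $i$ is backlogged in a slot, some link of $\mathcal C_i$ transmits in that slot. Hence, if $i$ is backlogged in slots $s+1,\dots,t$,*
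$$Q(\mathcal C_i,t)\le Q(\mathcal C_i,s)+A(\mathcal C_i,s,t)-(t-s).\tag{1}$$

*Proof:* The scheduler skips a backlogged link only if it has selected a neighbor earlier, and such a neighbor lies in $\mathcal S_i$. ∎

### C. Performance Metrics

*1) Throughput:* The optimal region $\Lambda_{\sf opt}$ is the convex hull of the independent sets. The regions of [1] are
$$\Lambda_p=\{\lambda\ge0:\lambda(\mathcal C_i)\le1\text{ for all }i\},\qquad \Lambda_{\sf sp}=\bigcup_{p\text{ strict}}\Lambda_p .$$
Let $\Delta^p$ be the largest size of an independent set contained in some $\mathcal C_i$, and let $\Delta_{\sf sp}=\min_p\Delta^p$. From the definitions,
$$\Lambda_{\sf opt}\subseteq\Delta^p\Lambda_p.\tag{2}$$

*2) Delay:* A packet that arrives in slot $s$ and is sent in slot $t$ has delay $t-s$. The *average delay* is the long-run average over all packets. In a positive recurrent network with constant rates, it equals $\sum_i\mathbb EQ_i/\sum_i\lambda_i$ in steady state, by Little's law.

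## III. The Delay Threshold

### A. Delay Below Half Load

The upper bound allows correlation between links. Let $Z_i(t)=\sum_{j\in\mathcal C_i}\xi_j(t)$. We assume that the arrival vectors of different slots are independent and that, for some $K\ge1$ and all $i,t$,
$$\mathbb E\,e^{Z_i(t)}\le K,\qquad \mathbb E\big[e^{Z_i(t)}\mid\xi_i(t)=1\big]\le K.\tag{3}$$
Independent traffic with rates in $\frac12\Lambda_p$ satisfies (3) with $K=7$.

**Theorem 1.** *Consider any network and any priority vector $p$. Suppose the arrivals are independent across slots, satisfy (3), and have $\lambda(t)\in\theta\Lambda_p$ for all $t$, where $0<\theta<1/2$. Put $\alpha=(1-2\theta)^3/(96K)$. Given that a packet arrives at link $i$ in slot $s$, its delay is at least $n$ with probability at most $\alpha^{-1}e^{-\alpha n}$.*

The intuition is as follows. While a packet waits for $n$ slots, at least $n$ packets leave $\mathcal C_i$. At a load below $1/2$, that many packets typically take more than $2n$ slots to arrive. One of them has therefore already waited longer than $n$. The argument repeats with geometrically growing waits, and it can end only at a large deviation of the arrivals.

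*Proof:* See Appendix A. ∎

Combining the theorem with (2) gives the following.

**Corollary 1.** *Let $\Delta^p=\Delta_{\sf sp}$, and let the traffic be independent with rates in $\rho\Lambda_{\sf opt}$, where $\rho<1/(2\Delta_{\sf sp})$. Then the mean delay of every packet is bounded by a function of $\rho\Delta_{\sf sp}$ alone.*

### B. Delay Above Half Load

We next show that the threshold is tight.

**Theorem 2.** *Fix an integer $\Delta\ge3$ and a number $\rho$ with $1/(2\Delta-2)<\rho\le1$. There are constants $c,d>0$ such that, for every large $N$, there exist*

- *a network with $N$ links and maximum degree at most $d$,*
- *a strict priority vector with $\Delta^p\le\Delta$, and*
- *independent traffic with periodic rates $\lambda(t)\in\rho\Lambda_{\sf opt}$,*

*for which the average delay is at least $2^{cN}$.*

The construction reverses the previous argument. Suppose packets can be held for up to $n$ slots. Traffic of rate $\theta$ can then be compressed into an uninterrupted transmission of length $n'$, where $n'=\theta(n+n')$. This transmission holds other packets for $n'=n\theta/(1-\theta)$ slots, which exceeds $n$ when $\theta>1/2$. The period of the rates is exponentially long.

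*Proof:* See Appendix B. ∎

**Corollary 2.** *For independent traffic with time-varying rates in $\theta\Lambda_p$, the worst-case average delay over $N$-link networks and priority vectors is $O(1)$ if $\theta<1/2$, and at least $2^{\Omega(N)}$ if $\theta>1/2$.*

*Proof:* The first claim follows from Theorem 1. For the second, take $\Delta$ large and $\rho=\theta/\Delta$ in Theorem 2, and apply (2). ∎

Thus, over all networks and priorities with $\Delta^p\le\Delta$, where $\Delta\ge3$, the efficiency up to which bounded delay is guaranteed for such traffic lies between $1/(2\Delta)$ and $1/(2\Delta-2)$. For large $\Delta$, this is asymptotically half of the throughput guarantee in [1].

## IV. Constant Arrival Rates

The rates in Theorem 2 are timed to produce a burst. We now show that random fluctuations suffice at a higher load.

**Theorem 3.** *There are a constant $\theta_0<1$, an infinite bounded-degree network divided into layers $0,1,2,\dots$ of equal finite size, and a constant rate vector $\lambda$ with the following properties. Let $\mathcal G_n$ consist of layers $0,\dots,n$, and let the traffic be independent.*

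1. *Some strict priority vector satisfies $\lambda\in\theta_0\Lambda_p$.*
2. *Fix any strict $p$ on the infinite network with $\lambda\in\Lambda_p$. Every $\mathcal G_n$ is positive recurrent under $p$, and its average delay is at least $2^n$ for infinitely many $n$.*
3. *There is $c>0$ such that, for every large $n$ and every strict $p$ on $\mathcal G_n$ with $\lambda\in\Lambda_p$, some link has steady-state mean delay at least $cn$.*

Each layer contains heavily loaded links and lightly loaded links. A long busy period of the heavy links builds a backlog at every light link. The light links do not interfere with one another, so their loads are not added in their own constraints. They also seldom transmit together, so their backlogs are added at the heavy links of the next layer.

A large disturbance therefore grows from layer to layer, unless ordinary fluctuations destroy it. If these fluctuations grow slowly with the depth, a disturbance of fixed probability outgrows them forever, which makes the mean backlog exponential. Otherwise the fluctuations are themselves exponential.

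*Proof:* See Appendix C. ∎

Our value $\theta_0=1-1800^{-5}$ has not been optimized. The assignment algorithm of [1] returns a vector with $\lambda\in\Lambda_p$. Lemma 2 below shows that all such vectors order neighboring links in the same way, except inside certain three-link paths.

The large delay is caused by the scheduler. Since $\lambda/\theta_0\in\Lambda_p\subseteq\Lambda_{\sf opt}$, one can draw an independent set afresh in each slot, with marginals $\lambda_i/\theta_0$. Every mean queue length is then at most $\theta_0/(1-\theta_0)$.

## V. The Number of Priority Levels

Each level costs a contention mini-slot in the implementation proposed in [1]. Let $M(N,\theta)$ be the least $M$ such that, in every $N$-link network, every $\lambda\in\theta\Lambda_{\sf sp}$ lies in $\Lambda_p$ for some $p$ with at most $M$ levels. Neighbors may share a level, since otherwise a clique would need $N$ levels at any load.

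**Theorem 4.** *For fixed $\theta$ and $N\to\infty$,*
$$M(N,\theta)=\begin{cases}(1+o(1))\,\dfrac{\ln N}{\ln\frac{1-\theta}{\theta}},&0<\theta<1/2,\\[2mm] \Theta(N),&1/2<\theta\le1.\end{cases}$$

*Proof:* See Appendix D. ∎

The lower bounds concern the condition $\lambda\in\Lambda_p$. They do not assert instability with fewer levels.

The upper bound can be combined with the delay bound. If $\lambda\in\theta\Lambda_{\sf sp}$ with $\theta<1/4$, choose $\theta'\in(2\theta,1/2)$ and apply Theorem 4 to $\lambda/\theta'$. Theorem 1 then gives bounded mean delay for independent traffic with $O(\log N)$ levels.

## VI. Conclusion

For independent traffic with time-varying rates, static priorities guarantee size-independent delay below half of the region $\Lambda_p$, and the delay can be exponential above half. The worst-case number of levels has the same threshold. For constant rates, exponential delay still occurs strictly inside $\Lambda_p$, and the critical load lies between $1/2$ and $\theta_0$. Its exact value remains open, as does the behavior at $\theta=1/2$.

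## Appendix A: Proof of Theorem 1

Put $\delta=1-2\theta$ and $\beta=1+\delta$. Slots $t\le0$ have no arrivals. Call $(i,s,n)$ a *wait* if a packet arrives at $i$ in slot $s$ and has delay at least $n\ge1$. Call the triple *overloaded* if $\mathcal C_i$ receives at least $n$ packets in slots $s-\lfloor\beta n\rfloor,\dots,s+n-1$.

**Overload is unlikely.** For $0\le\eta\le1$ and $z\ge0$ we have $e^{\eta z}\le1+\eta z+\eta^2e^z$. Hence $\mathbb Ee^{\eta Z_i(t)}\le e^{\eta\theta+K\eta^2}$. The window has at most $(2+\delta)n\le3n$ slots, and $\theta(2+\delta)\le1-\delta/2$. Markov's inequality with $\eta=\delta/(12K)$ gives
$$\Pr\big[(i,s,n)\text{ overloaded}\mid\xi_i(s)=1\big]\le Ke^{-\eta\delta n/2+3K\eta^2n}=Ke^{-\delta^2n/(48K)}.\tag{4}$$

**Every wait leads to an overload.** Let $(i,s,n)$ be a wait that is not overloaded. By Lemma 1, at least $n$ packets leave $\mathcal C_i$ in slots $s,\dots,s+n-1$. One of them must have arrived at some $i'\in\mathcal C_i$ in a slot $s'<s-\lfloor\beta n\rfloor$. Then $(i',s',s-s')$ is a wait, and $s-s'>\beta n$.

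The arrival slots decrease, so this step can be repeated only finitely often. A wait $(i_0,s_0,n_0)$ thus starts a chain $(i_m,s_m,n_m)_{m=0}^r$, with $r\ge0$, whose last triple is overloaded and which satisfies
$$i_m\in\mathcal C_{i_{m-1}},\qquad s_m=s_{m-1}-n_m,\qquad n_m>\beta n_{m-1},\qquad \xi_{i_m}(s_m)=1\qquad(1\le m\le r).$$

**Counting chains.** Condition on $\xi_{i_0}(s_0)=1$, and fix $n_0=n$ and $n_1,\dots,n_r$. This fixes the slots $s_m$. They are distinct, and only $s_r$ lies in the window of the last triple. For a given sequence of links, independence across slots and (4) bound the probability of the chain by
$$Ke^{-\delta^2n_r/(48K)}\prod_{m=1}^r\lambda_{i_m}(s_m).$$
The product, summed over all admissible link sequences, is at most $\theta^r\le1$. Also $\sum_mn_m\le n_r/(1-1/\beta)\le2n_r/\delta$, so the exponential factor is at most $e^{-\alpha\sum_mn_m}$.

Summing over all sequences $n<n_1<\dots<n_r$, we find that the probability of the wait is at most
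$$Ke^{-\alpha n}\prod_{m>n}(1+e^{-\alpha m})\le Ke^{-\alpha n}\exp\big(e^{-\alpha n}/\alpha\big).$$
If $e^{-\alpha n}\le\alpha$, this is at most $eKe^{-\alpha n}\le\alpha^{-1}e^{-\alpha n}$. Otherwise the claimed bound exceeds one. ∎

## Appendix B: Proof of Theorem 2

### A. Parameters

Put $k=\Delta-1\ge2$, and choose $\rho'$ with $1/(2k)<\rho'<\min(\rho,1/k)$. Choose integers $u\ge2$ and $q$ with
$$(u+1)/\rho'<q<2ku .$$
In particular $q>ku$. Next choose an integer $L$ and then $\gamma>1$ such that
$$L\Big(\frac q{ku}-1\Big)+6q\le L,\qquad \gamma^{2L}(u+1)<\rho'q.\tag{5}$$
Let $t_m=\lceil T\gamma^m\rceil$ for $m\ge-3L$, where $T$ is a large constant. *Frame* $m$ is the set of slots in $(t_m,t_{m+1}]$. None of these choices depends on the size parameter $n$ below.

### B. The Network

For all integers $a,b$ with $-2L\le b\le n$ and $q<b-a\le L$, create a set of links $\mathcal B(a,b)$, called a *blocker*. Its purpose is to transmit throughout $(t_a,t_b]$ and then fall silent.

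If $b\le0$, the blocker is a single *initial* link, with rate $\rho-\rho'$ in $(t_a,t_b]$ and rate zero elsewhere.

If $b\ge1$, the blocker has links $z_1,\dots,z_J$, where $J=\lceil(b-a)/u\rceil+1$. Two of them interfere if their indices are congruent modulo $k$, so they form at most $k$ cliques. Put $r_j=b-ju$. List in decreasing order the integers $a'$ with
$$a'\equiv a\pmod q,\qquad a'\ne a,\qquad a'<b-ku-q,$$
and let $a_j$ be entry number $h=\lceil j/k\rceil$ of this list. Then
$$b-ku-(h+2)q\le a_j<b-ku-hq.$$
Since $(h-1)k<j\le hk$ and $h\le L/(ku)+2$, condition (5) gives
$$q<r_j-a_j\le h(q-ku)+4q\le L .$$
Also $b-2L<r_j<b$. So $\mathcal B(a_j,r_j)$ exists, and we let $z_j$ interfere with all its links.

Link $z_j$ has a constant positive rate in $(t_{a_j},t_{a_j+q}]$ and rate zero elsewhere. The rate is chosen to make its expected number of packets
$$\mu_1=t_b-t_{r_1},\qquad \mu_j=t_{r_j+u+1}-t_{r_j}\quad(j\ge2).$$
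By (5), this rate is at most $\rho'$ when $T$ is large.

Give the links distinct priorities in order of increasing $b$. Each $\mathcal C_i$ lies in one clique together with one blocker, so $\Delta^p\le k+1=\Delta$. There are $O(1)$ links for each $b$, and the values of $b$ at neighboring links differ by less than $2L$. Hence the degrees are bounded and $N=\Theta(n)$.

In any slot, the non-initial links with positive rate form an independent set. Indeed, two such links that interfere have arrival intervals of $q$ frames, whose first frames are distinct and congruent modulo $q$. The initial links also form an independent set. Thus $\lambda(t)\in\rho'\Lambda_{\sf opt}+(\rho-\rho')\Lambda_{\sf opt}=\rho\Lambda_{\sf opt}$.

### C. Propagation

Let $\mathcal E$ be the event that:

- every initial link receives a packet in each slot of its interval; and
- every link $z_j$ of every blocker with $b\ge1$ receives $P_j$ packets, where $|P_j-\mu_j|\le t_b^{2/3}$.

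By Hoeffding's inequality, the second condition fails at a given link with probability at most $2\exp(-2t_b^{1/3})$. For large $T$, these probabilities sum to at most $1/2$, whatever $n$ is. The first condition is independent of the second and involves a fixed number of arrivals. So $\Pr[\mathcal E]\ge c_0>0$, uniformly in $n$.

Let $e_b=\sum_{m=1}^bt_m^{2/3}$, with $e_b=0$ for $b\le0$. Since $e_b=O(t_b^{2/3})$, we may take $T$ so large that, for $b\ge1$, every frame $m\ge b-2L$ is longer than $2e_b$.

We claim that on $\mathcal E$ every blocker $\mathcal B(a,b)$ has a finishing time $f$ with $|f-t_b|\le e_b$, in the following sense: some link of the blocker transmits in each slot of $(t_a,f]$, and none transmits after $f$.

This is clear for $b\le0$. Let $b\ge1$, and let $f_j$ be the finishing time of $\mathcal B(a_j,r_j)$, which exists by induction. Since $a_j+q<r_j$, all packets of $z_j$ arrive while this blocker is transmitting. Unless a link of its own clique intervenes, $z_j$ therefore transmits exactly in
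$$I_j=(f_j,\;f_j+P_j].$$
The endpoints of $I_j$ are within $e_b$ of $t_{r_j}$ and $t_{r_j}+\mu_j$.

The nominal intervals $(t_{r_j},t_{r_j}+\mu_j]$ overlap by one frame for consecutive indices. For other pairs they are at least one frame apart, because $u\ge2$. Thus $I_j$ meets $I_{j-1}$, and $I_j\cap I_{j'}=\emptyset$ when $|j-j'|\ge2$. As $k\ge2$, no link of the same clique intervenes.

Finally, $r_J\le a-u$ gives $f_J\le t_a$. The intervals $I_j$ therefore cover $(t_a,f_1+P_1]$, and none of them ends later. The claim follows with $f=f_1+P_1$.

In a blocker with $b=n$, link $z_1$ receives $\Omega(t_n)$ packets on $\mathcal E$. Each waits for at least half of frame $r_1-1$. The expected total delay is thus $\Omega(t_n^2)$, while at most $Nt_n$ packets arrive in all.

Repeat the rates with period $(N+1)t_n$. A nonempty network sends a packet in every slot, so it is empty at the end of each period. The periods are therefore independent and identically distributed, and the average delay is $\Omega(t_n/N)=2^{\Omega(N)}$. Adding idle isolated links gives every large $N$. ∎

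## Appendix C: Proof of Theorem 3

Put $k=1800$, $\epsilon=k^{-5}$, $\theta_0=1-\epsilon$ and $\kappa=\epsilon/(100k)$. The letter $C$ denotes positive constants that depend on neither $n$ nor $p$.

### A. The Network and Its Priorities

A *cell* has five links. Four of them form the cycle $w,y,v,y'$, and the fifth, $x$, interferes with $w$. We call $w$ the *heavy link*, $x$ the *output*, and $y,y'$ the *guards*.

Each layer has $k$ cells. Let $\mathcal X_\ell$ be the set of outputs of layer $\ell$, with $\mathcal X_{-1}=\emptyset$. In each cell of layer $\ell$, both $w$ and $x$ interfere with all of $\mathcal X_{\ell-1}$. There are no other edges. The rates in layer $\ell$ are
$$\lambda_y=\lambda_{y'}=2\epsilon,\qquad\lambda_v=1-3\epsilon,\qquad\lambda_x=5\epsilon,\qquad\lambda_w=1-6\epsilon-\lambda(\mathcal X_{\ell-1}).$$
Order the links by layer, and within each cell as $v,y,y',w,x$. This gives $\lambda\in\theta_0\Lambda_p$, which is part 1.

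**Lemma 2.** *Let $p$ be strict, on $\mathcal G_n$ or on the infinite network, with $\lambda\in\Lambda_p$. In every cell of layer $\ell$,*
$$\mathcal S_w=\mathcal X_{\ell-1}\cup\{y,y'\},\qquad\mathcal S_x=\mathcal X_{\ell-1}\cup\{w\}.$$
*Moreover, $\lambda(\mathcal C_w)=1-2\epsilon$, $\lambda(\mathcal C_x)=1-\epsilon$, and $\lambda\in\theta_0\Lambda_p$.*

*Proof:* Some link of the cycle is below both its cycle neighbors. It is not a guard, since $\lambda_v+\lambda_w>1$. It is not $v$, since $\lambda_v+\lambda_y+\lambda_{y'}>1$. So both guards are above $w$, and $\lambda(\mathcal C_i)\le1-\epsilon$ for $i=y,y',v$.

Suppose inductively that $\mathcal X_{\ell-1}$ is above its neighbors in layer $\ell$. Then $\mathcal C_w$ has load $1-2\epsilon$ without $x$, so $x$ is below $w$. Now $\mathcal C_x$ already has load $1-\epsilon$, so $x$ is above all its neighbors in layer $\ell+1$. ∎

Fix such a $p$. No layer is affected by later layers, and each path $y,v,y'$ evolves on its own.

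We next check positive recurrence. Apply (1) from the last time $s\le t$ with $Q_i(s)=0$. For $0<\eta\le\epsilon/2$ we have $\mathbb Ee^{\eta(Z_i(t)-1)}\le e^{-\eta\epsilon/2}$. Arrivals after $s$ are independent of the queues at time $s$, so
$$\mathbb Ee^{\eta Q_i(t)}\le\sum_{s=0}^te^{-\eta\epsilon(t-s)/2}\,\mathbb Ee^{\eta Q(\mathcal S_i,s)}.$$
By induction along the priority order and Hölder's inequality, each queue has some exponential moment bounded uniformly in $t$. The empty state is reachable from every state. Hence the chain on $\mathcal G_n$ is positive recurrent on the states reachable from the empty state, with finite stationary means.

Let $b_\ell$ be the largest stationary mean queue length in layer $\ell$, and put
$$F_n=\sum_{\ell=0}^n(1+b_\ell)\,30^{-\ell}.$$
We will prove that, for all $n\ge1$,
$$b_n\ge30^n e^{-CF_n}.\tag{6}$$

### B. Outputs Seldom Transmit Together

Call a cell *regular* in a slot if $w$ and $v$ receive packets and the guards do not. A cell is irregular with probability at most $(5k+13)\epsilon\le6k\epsilon$.

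The output of a regular cell is silent. To see this, note that a guard above $v$ is never blocked, so it holds no old packet and is silent. Then $v$ transmits and blocks any guard below it. With both guards silent, either $w$ or a link of $\mathcal X_{\ell-1}$ transmits, and this blocks $x$.

Let $O_\ell(t)$ be the number of pairs of simultaneously irregular cells in layer $\ell$, summed over slots $1,\dots,t$. Its increments are bounded and i.i.d., with mean at most $18k^4\epsilon^2\le\epsilon$.

Let $w$ be a heavy link of layer $\ell\ge1$, and put $\mathcal U=\{w\}\cup\mathcal X_{\ell-1}$. If $m\ge2$ links of $\mathcal U$ transmit in one slot, they are outputs of irregular cells. Since $m\le1+\binom m2$,
$$Q(\mathcal U,t)\ge Q(\mathcal U,s)+A(\mathcal U,s,t)-(t-s)-O_{\ell-1}(t).\tag{7}$$
Note that $\lambda(\mathcal U)=1-6\epsilon$.

### C. Typical Fluctuations

Start $\mathcal G_n$ in its stationary distribution. For every link $i$ and every $R\ge1$,
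$$\Pr\big[Q_i(t)>\kappa\max(t,R)\text{ for some }t\ge0\big]\le C\,\mathbb EQ_i/R.\tag{8}$$
Indeed, a queue falls by at most one per slot. If it exceeds $h=\kappa\max(t,R)$ at time $t$, it exceeds $h/2$ throughout $[t,t+h/2]$. Then $\sum_{s\ge0}Q_i(s)/\max(s,R)^2\ge\kappa^2/16$. This sum has mean $O(\mathbb EQ_i/R)$, so (8) follows from Markov's inequality.

For an integer $T\ge1$, put $T_\ell=30^\ell T$. Let $\mathcal E$ be the event that, for all $\ell\le n$, all links $i$ of layer $\ell$ and all $t\ge0$, each of
$$Q_i(t),\qquad|A(\{i\},0,t)-\lambda_it|,\qquad O_\ell(t)-\epsilon t$$
is at most $\kappa\max(t,T_\ell)$.

By Kolmogorov's inequality on the intervals $[0,2^jT_\ell]$, $j\ge0$, each of the last two conditions fails with probability at most $C/T_\ell$. Together with (8), this gives $\Pr[\mathcal E^c]\le CF_n/T$. Since $F_n\ge1$, we can fix $T\le CF_n$ with $\Pr[\mathcal E]\ge1/2$.

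We use $\mathcal E$ as follows. Let $H\ge T_\ell$, and consider layers up to $\ell$ and times up to $H$. Each stationary queue is at most $\kappa H$. Each link's arrival count over an interval is within $2\kappa H$ of its mean. Each pair count is at most $(\epsilon+\kappa)H$. In every use of (1) or (7) below, the terms involving $\kappa$ total at most
$$10k\kappa H=\epsilon H/10.\tag{9}$$

### D. A Disturbance That Grows

Couple the stationary system to a *modified* system with queues $\tilde Q$. It has the same initial state and the same arrivals, except that every heavy link of layer 1 receives a packet in each of the slots $1,\dots,T_1$.

The law of the modified system is the stationary law conditioned on an event of probability at least $2^{-kT_1}$. The modification creates no irregular cell. So (7) holds in the modified system, with its own arrivals and the same $O_\ell$. The guards behave identically in both systems.

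**Lemma 3.** *On $\mathcal E$, for each $1\le\ell\le n$ there is an integer $\tau\ge T_\ell$ such that:*

- *the two systems agree on all layers before $\ell$ from time $\tau$ on; and*
- *$\tilde Q_w(\tau)\ge10\epsilon\tau$ for every heavy link $w$ of layer $\ell$.*

*Proof:* For $\ell=1$, take $\tau=T_1$. Layer 0 is unaffected, and $w$ receives $\tau$ packets by time $\tau$. So (7) and (9) give $\tilde Q_w(\tau)\ge(5k-1.1)\epsilon\tau$.

Suppose the statement holds for some $\ell<n$ with time $\tau$. Let $\sigma$ be the first time after $\tau$ at which a heavy link of layer $\ell$ is empty in the modified system. It is finite, since otherwise (1) and (9) would give $2\epsilon(t-\tau)\le\tilde Q_w(\tau)+\epsilon t/10$ for all $t\ge\tau$.

*Step 1: the heavy links stay busy.* For $\tau\le t\le2\tau$, the queues of $\mathcal X_{\ell-1}$ have their stationary values. By (7) and (9),
$$\tilde Q_w(t)\ge(10-6-2-0.2)\,\epsilon\tau>0.$$
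Hence $\sigma>2\tau$.

*Step 2: the outputs fill.* In slots $\tau+1,\dots,\sigma$, every heavy link of layer $\ell$ is backlogged. An output can then transmit only when a guard of its own cell does. The two guards send at most $4\epsilon(\sigma-\tau)+6\kappa\sigma$ packets in these slots. The output receives at least $5\epsilon(\sigma-\tau)-2\kappa\sigma$. Thus
$$\tilde Q(\mathcal X_\ell,\sigma)\ge k(\epsilon/2-8\kappa)\sigma\ge600\,\epsilon\sigma.\tag{10}$$

*Step 3: all heavy links are short at time $\sigma$.* For a heavy link $w$ of layer $\ell$, let $R_w(s)$ be its number of arrivals minus its number of offered slots in $(s,\sigma]$, in the modified system. The queue recursion gives
$$\max_{0\le s\le\sigma}R_w(s)\le\tilde Q_w(\sigma)\le Q_w(0)+\max_{0\le s\le\sigma}R_w(s).$$
Let $w'$ be a heavy link of this layer that is empty at time $\sigma$, so that $R_{w'}(s)\le0$ for all $s$.

The arrival counts of $w$ and $w'$ in $(s,\sigma]$ differ by at most $4\kappa\sigma$. This also holds in layer 1, where both links are modified in the same way. A slot offered to $w'$ is offered to $w$ unless a guard of $w$ transmits, which happens at most $(4\epsilon+4\kappa)\sigma$ times by time $\sigma$. Hence
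$$\tilde Q_w(\sigma)\le(4\epsilon+9\kappa)\sigma\le5\epsilon\sigma.$$
The stationary queue satisfies the same bound.

*Step 4: the systems merge on layer $\ell$.* In each system, $w$ is empty at some time in $(\sigma,4\sigma]$. Otherwise (1) and (9) would give
$$0\le(5-6+0.4)\,\epsilon\sigma.$$
After time $\sigma$, the two copies of $w$ have the same arrivals and offered slots. They keep their order, and they coincide once the larger one empties. So they agree from time $4\sigma$ on.

Counting arrivals shows that an output holds at most $21\epsilon\sigma$ packets at time $4\sigma$, in each system. It is empty at some time in $(4\sigma,30\sigma]$, since otherwise (1) and (9) would give
$$0\le(21-26+3)\,\epsilon\sigma.$$
By the same comparison, the systems agree on all of layer $\ell$ from time $\tau'=30\sigma$ on. Also $\tau'\ge T_{\ell+1}$.

*Step 5: the backlog passes to the next layer.* The right side of (10) equals $20\epsilon\tau'$. At time $\tau'$, the queues of $\mathcal X_\ell$ are back at their stationary values. For a heavy link $w$ of layer $\ell+1$, apply (7) on $(\sigma,\tau']$ together with (9):
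$$\tilde Q_w(\tau')\ge(20-6-1-0.1)\,\epsilon\tau'\ge10\epsilon\tau'.$$
This completes the induction. ∎

### E. Completion of the Proof

Let $w$ be a heavy link of layer $n$. Consider the event that its queue exceeds $\kappa\max(t,T_n)$ at some time $t$. By Lemma 3, this event has probability at least $1/2$ in the modified system. Comparing with (8) in the stationary system gives
$$\tfrac12\,2^{-30kT}\le\frac{Cb_n}{30^nT}.$$
Since $1\le T\le CF_n$ and $F_n\ge1$, this proves (6).

For part 2, the vector $p$ is fixed on the infinite network, so $b_\ell$ does not depend on $n$. If $F_n$ were bounded, (6) would bound $b_n30^{-n}$ away from zero, and $F_n$ would diverge. Hence $F_n$ is unbounded, and $b_n\ge3^n$ for infinitely many $n$. The network $\mathcal G_n$ has $5k(n+1)$ links, each of rate at most one. Its average delay is therefore at least $b_n/(5k(n+1))$, which exceeds $2^n$ infinitely often.

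For part 3, let $B=\max_{\ell\le n}b_\ell$. Then $F_n\le2(1+B)$, and (6) gives $\ln B+C(1+B)\ge n\ln30$. Thus $B\ge cn$ for large $n$. The mean delay at a link is at least its mean queue length. ∎

## Appendix D: Proof of Theorem 4

**Upper bounds.** For $\theta\le1$, $N$ levels suffice. Now let $\theta<1/2$ and $\lambda\in\theta\Lambda_{p'}$ with $p'$ strict. In the calculation below, $\mathcal S_i$ and $\mathcal C_i$ refer to $p'$. Put $\mathcal V_0=\mathcal V$ and
$$\mathcal V_{m+1}=\{i\in\mathcal V_m:\lambda_i+\lambda(\mathcal N_i\cap\mathcal V_m)>1\}.$$
Splitting each neighborhood according to $p'$ gives
$$\lambda(\mathcal V_{m+1})\le\sum_{i\in\mathcal V_{m+1}}\lambda_i\Big(\lambda(\mathcal C_i)+\sum_{j\in\mathcal V_m:\,i\in\mathcal S_j}\lambda_j\Big)\le\theta\lambda(\mathcal V_{m+1})+\theta\lambda(\mathcal V_m).$$
Since $\lambda(\mathcal V_0)\le\theta N$, we obtain $\lambda(\mathcal V_{M-1})\le N\big(\frac\theta{1-\theta}\big)^M$. This is at most one for $M=\lceil\ln N/\ln\frac{1-\theta}\theta\rceil$, and then $\mathcal V_M=\emptyset$. Assigning level $M-m$ to $\mathcal V_m\setminus\mathcal V_{m+1}$ gives a vector $p$ with $\lambda\in\Lambda_p$.

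**Lower bounds.** Take integers $1\le a\le b$ with $a+1\le\theta(a+b)$. Build $M$ layers of sizes
$$n_1=a,\qquad n_2=a+b,\qquad n_{\ell+1}=\lceil bn_\ell/a\rceil\quad(\ell\ge2).$$
Join each link of layer $\ell+1$ to $a$ links of layer $\ell$, running through layer $\ell$ cyclically. Every link outside the last layer then has at least $a+b$ neighbors. Give all links rate $1/(a+b)$. Ordering by layers shows that $\lambda\in\theta\Lambda_{\sf sp}$.

Suppose $\lambda\in\Lambda_p$. For $\ell<M$, take a link of largest level in layers $1,\dots,\ell$. Its rate and those of its neighbors sum to more than one, so some neighbor has a strictly larger level. That neighbor lies in layer $\ell+1$. The largest level thus increases with every layer, and $p$ uses at least $M$ levels.

If $\theta>1/2$, we may take $a=b$, and the network has at most $2aM$ links. If $\theta<1/2$, we may take $b/a$ arbitrarily close to $(1-\theta)/\theta$, and the network has $O((b/a)^M)$ links. Adding idle isolated links gives the stated bounds for all large $N$. ∎

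## References

[1] Q. Li and R. Negi, "Maximal scheduling in wireless networks with priorities," arXiv:1112.0539, 2011.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

[4] P. Chaporkar, K. Kar, X. Luo, and S. Sarkar, "Throughput and fairness guarantees through maximal scheduling in wireless networks," *IEEE Trans. Inf. Theory*, 2008.

[5] M. J. Neely, "Delay analysis for maximal scheduling with flow control in wireless networks with bursty traffic," *IEEE/ACM Trans. Netw.*, 2009.

[6] Q. Li and R. Negi, "Scheduling in multi-hop wireless networks with priorities," arXiv:0901.2922, 2009.

[7] L. Jiang, M. Leconte, J. Ni, R. Srikant, and J. Walrand, "Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling," *IEEE Trans. Inf. Theory*, 2012.

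[8] T. Kesselheim, "Dynamic packet scheduling in wireless networks," in *Proc. ACM PODC*, 2012, arXiv:1203.1226.

[9] T. Weller and B. Hajek, "Scheduling nonuniform traffic in a packet-switching system with small propagation delay," *IEEE/ACM Trans. Netw.*, 1997.

[10] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," in *Proc. QofIS*, 2000.

[11] A. G. Ranade, "How to emulate shared memory," *J. Comput. Syst. Sci.*, 1991.

[12] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *J. ACM*, 2001.

[13] J. C. R. Bennett, K. Benson, A. Charny, W. F. Courtney, and J.-Y. Le Boudec, "Delay jitter bounds and packet scale rate guarantee for expedited forwarding," *IEEE/ACM Trans. Netw.*, 2002.

[14] L. Barenboim and M. Elkin, "Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition," *Distributed Computing*, 2010.
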